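# The Complexity of Inherent Fallacies in the Theme Aspect Argumentation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theme aspect argumentation model of Arisaka, Nakai, Kawamoto and Ito, an argumentation is a fallacy when its interpretation in a Boolean algebra breaks a formal constraint. We call the fallacy *inherent* when every interpretation does so. There are 441 ways to refine the model's Core constraints by Boolean conditions on the two ends of an attack and of a support. We classify all of them, with the themes part of the input, pointer statements allowed and interpretations unrestricted. Existence of a model is in P for 291 of these readings, NP-complete for 48, PSPACE-complete for 20 and NEXPTIME-complete for 82. The last group contains the reading of attack as inconsistency and of support as entailment in either direction. For this group, with no complexity assumption, inherent fallacies cannot all be given short, efficiently checkable explanations. In the first two groups, combinations of two themes reveal every inherent fallacy. In the other two, no fixed number of themes does. We also prove that, under Core alone, deciding whether a graph has an interpretation in a given finite Boolean algebra is NEXPTIME-complete.

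## 1. Introduction

### 1.1 The big picture

Whoever calls an argumentation fallacious should be able to say why. Arisaka et al. (2022) meet this demand by keeping a graph of claimed attacks and supports apart from its interpretation. The interpretation gives each statement a meaning for each set of themes, and a fallacy is a violated constraint.

An accused speaker may still reply that the interpretation was unfair. This reply fails exactly when no interpretation satisfies the constraints. The fault then lies in the graph itself.

### 1.2 The high-level research problem: recognising inherent fallacies

For their Core constraints, Arisaka et al. give a polynomial-time test on the graph for the existence of a model. Core is very permissive, however, since any difference in meaning counts as an attack. They therefore distinguish several kinds of attack and support, and propose stricter constraints that keep only some kinds. For which choices can inherent fallacies still be recognised and explained?

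**Remark 1.** Let an attack require inconsistency, and let a support require entailment in one direction or the other. Join $s_1,s_2,s_3,s_4$ in a path of supports, each claimed for two themes $t$ and $u$. Let $s_1$ attack $s_3$ for $t$, and let $s_4$ attack $s_2$ for $u$.

Each theme alone can be interpreted. For $t$, put inconsistent $s_1$ and $s_3$ below $s_2$, and let $s_4=s_3$. The case of $u$ is symmetric. When themes are combined, statements only become stronger, so both inconsistencies hold for $\{t,u\}$. There $s_2\le s_3$ would make $s_2$ inconsistent with its neighbour $s_1$. Likewise $s_3\le s_2$ is impossible. The fallacy exists only in the combination of the themes. ♣

### 1.3 The low-level research problem: generating an interpretation

In applications the algebra of aspects is chosen beforehand. Arisaka et al. ask how to generate an interpretation from a graph and an algebra. The first step is to decide whether one exists.

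### 1.4 Contributions and the structure of the paper

Section 2 discusses earlier work, Section 3 recalls the model, and Section 4 defines the readings of attack and support. Our results assume Core, and the number of themes is unbounded.

- We determine the complexity of model existence for each of the 441 readings (Theorem 1, Section 5). For the reading in Remark 1 it is NEXPTIME-complete.
- We prove that the low-level problem is NEXPTIME-complete under Core alone (Theorem 2, Section 5).
- We prove that either two themes at a time suffice to reveal every inherent fallacy, or no fixed number does. We also determine when short explanations exist (Theorem 3 and Corollary 1, Section 6).

The longer proofs are in the appendix.

## 2. Related Work

### 2.1 Instantiating argumentation graphs

The closest work is that of Arisaka et al. (2022). We use their definitions but none of their theorems. Their $\Pi_2^p$-completeness results concern checking a given model, whereas we ask whether a model exists. Gorogiannis and Hunter (2011) and Hunter (2023) study postulates for instantiating graphs with deductive arguments. Creignou et al. (2014) classify logic-based argumentation by the formulas allowed in a knowledge base. These three works do not combine contexts.

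### 2.2 Contexts

Sadowski and Chudziak (2026) let contexts switch attacks on and off, and ask when one assignment of values accounts for all contexts. Their obstructions also arise from coupling contexts. Their arguments have no logical content, and their contexts are listed explicitly.

### 2.3 Constraints on sets

With one theme, our problem is a constraint satisfaction problem over sets and lies in NP. It is then close to the spatial calculus RCC-5, whose fragments were classified by Jonsson and Drakengren (1997) and Renz and Nebel (1999). Bodirsky and Hils (2012) and Bodirsky and Bodor (2021) treat relations of higher arity. Our one-theme algorithms use standard ideas from this literature. What is new is the effect of combining themes, which can make even a polynomial one-theme problem PSPACE-complete.

## 3. Theme Aspect Argumentation Model

### 3.1 Technical preliminaries

An element of a Boolean algebra is *contingent* if it is neither $0$ nor $1$. Two elements are *disjoint* if their meet is $0$, and they *cover* if their join is $1$. We write NEXP for NEXPTIME. Hardness refers to polynomial-time many-one reductions. We use four known results.

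1. Truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973).
2. Let $\varphi(x_1,\dots,x_n,y_1,\dots,y_m)$ be a CNF, and let $X_1,\dots,X_m\subseteq\{x_1,\dots,x_n\}$. It is NEXP-complete to decide whether some Boolean functions $Y_i(X_i)$, substituted for the $y_i$, make $\varphi$ a tautology (Peterson et al., 2001).
3. Given required and forbidden pairs on a finite set, it is NP-complete to decide whether some partial order makes the required pairs comparable and the forbidden pairs incomparable (Golumbic et al., 1995).
4. NP $\ne$ NEXP (Seiferas et al., 1978).

### 3.2 Graphs and models

**Definition 1 (Typed argumentation graph).** A *graph* has finitely many themes, statements and directed edges. Each statement $s$ has a non-empty set $\Pi(s)$ of themes. It is either *ordinary*, a *pointer* $t.a$ to an ordinary statement $a$ of the graph, or a *summary pointer* $t.\mathcal C$, where $t$ is a theme. Put $\rho(s)=\Pi(s)$ in the first case and $\rho(s)=\Pi(s)\cup\{t\}$ in the other two.

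Each edge $e$ is an attack, a support or both. It has a non-empty set $U_e$ of themes, taken from those of its ends, and we call it an edge *on* $U_e$. A *context* is a non-empty set of themes. ♠

**Definition 2 (Models and Core).** A *model* adds to a graph a complete Boolean algebra $\mathcal D$ and an interpretation $\mathcal I$. For each set $T$ of themes, $\mathcal I$ assigns a subset $\mathcal I(T,s)$ of $\mathcal D$ to each statement $s$, and a subset $\mathcal I(T,\omega)$ to a special symbol $\omega$. If $\mathcal I(T,s)\neq\emptyset$, its meet is the *effective aspect* of $s$ for $T$. **Core** consists of the following constraints.

- **aass**: for each edge $e$ and context $T\subseteq U_e$, both ends have effective aspects. These are distinct for an attack and comparable for a support.
- **i**, **bat**, **mat**: $\mathcal I(T,\omega)$ contains every $\mathcal I(T,s)$, is empty or a complete subalgebra, and is monotone in $T$.
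- **vi**: $\mathcal I(\emptyset,s)=\emptyset$.
- **pr**: $\mathcal I(T,s)\subseteq\mathcal I(T\cap\rho(s),s^*)$, where $s^*=a$ if $s=t.a$, and $s^*=s$ otherwise.
- **manss**: $\mathcal I(T,s)$ is monotone in $T$ unless $s$ is a summary pointer.
- **ss**: for $T\subseteq\Pi(s)$, the effective aspect of $s$ is contingent if it exists. ♠

## 4. Readings of 'attack' and 'support'

### 4.1 Seven relations

Two contingent elements $x,y$ stand in exactly one of seven relations:

- $x=y$, $x<y$ or $x>y$;
- $\mathsf{con}$: they are disjoint and do not cover;
- $\mathsf{sub}$: they cover and are not disjoint;
- $\mathsf{neg}$: $x=\neg y$;
- $\mathsf{ind}$: none of the above.

These are the relations of natural logic (MacCartney and Manning, 2009). In the terms of Arisaka et al., they are affirmation, strengthening, weakening, contraries ($\mathsf{con}$ and $\mathsf{neg}$), weakened contradiction and incomparable alternatives.

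The relation records which of $x\wedge y$, $x\wedge\neg y$, $\neg x\wedge y$ and $\neg x\wedge\neg y$ vanish. Hence every Boolean combination of equations in $x$ and $y$ defines a union of these relations.

**Definition 3 (Readings).** A *reading* is a pair $(A,S)$ of non-empty sets of relations, where $A$ omits $=$ and $S\subseteq\{=,<,>\}$. A model *obeys* it if, for each edge $e$ and context $T\subseteq U_e$, the ends have contingent effective aspects whose relation lies in $A$ for an attack and in $S$ for a support. We call $S$ *two-way* if it contains both $<$ and $>$, and *one-way* otherwise. ♠

The restrictions on $A$ and $S$ are those imposed by **aass**. There are 63 choices of $A$, five one-way choices of $S$ and two two-way choices.

**Definition 4 (Inherent fallacies).** $\mathrm{Exist}(A,S)$ asks whether a given graph has a model that satisfies Core and obeys $(A,S)$. A graph with no such model is an *inherent fallacy*. ♠

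If $A$ contains exactly one of $<$ and $>$, we write an attack as $(x,y)$, naming its ends so that the permitted relation is $x<y$. With the same convention, a one-way support says $x=y$, $x\le y$ or $x<y$.

### 4.2 Valuations

Let $\Theta_s$ be the set of themes of edges at $s$. If $s$ is ordinary, include also the themes of edges at pointers to $s$. A graph is *in range* if $\Theta_s\subseteq\rho(s)$ for every $s$.

**Definition 5 (Valuations).** A *valuation* gives a contingent value $s(T)$ to each statement $s$ and context $T\subseteq\Theta_s$, subject to three conditions.

- (V1) $s(T')\le s(T)$ for $T\subseteq T'$, unless $s$ is a summary pointer.
- (V2) $a(T)\le p(T)$ for every pointer $p=t.a$ and context $T\subseteq\Theta_p$.
- (V3) The ends of each edge $e$ are related as $(A,S)$ requires in every context $T\subseteq U_e$.

A *$k$-valuation* does the same for contexts with at most $k$ themes. A reading is *$k$-local* if every graph in range that has a $k$-valuation has a valuation. We write $s(t)$ for $s(\{t\})$. ♠

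**Lemma 1 (Models and valuations).** *A graph has a model over $\mathcal D$ that satisfies Core and obeys $(A,S)$ iff it is in range and has a valuation in $\mathcal D$.*

The values of a valuation generate a finite subalgebra. Unless $\mathcal D$ is prescribed, we may therefore build valuations in any Boolean algebra.

The next lemma is the usual implication-graph argument for 2-CNF (Aspvall et al., 1979). Take finitely many unknowns, called *nodes*, and call nodes and their negations *literals*. Given a set $F$ of inclusions $l\le l'$ between literals, write $l\leadsto l'$ if a possibly empty *chain* of members of $F$ and their contrapositives leads from $l$ to $l'$.

**Lemma 2 (Generic values).** *Suppose that no literal satisfies $l\leadsto\neg l$. Then the nodes have contingent values in a finite Boolean algebra such that a set of literals has meet $0$ iff it contains $l,l'$ with $l\leadsto\neg l'$. In particular, $l\le l'$ iff $l\leadsto l'$.*

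**Proof.** Interpret a literal as the set of truth assignments that satisfy it and $F$. A set containing $l\leadsto\neg l'$ clearly has empty meet. Let $X$ contain no such pair. Its closure under $\leadsto$ contains none either. If the closure leaves a node undecided, adding that node creates no such pair, by contraposition and the hypothesis. Repeating this extends $X$ to a truth assignment satisfying $F$. □

Thus a system of required and forbidden inclusions has a contingent solution iff it has no *bad chain*. This is a chain of required inclusions that derives either some $l\le\neg l$ or a forbidden inclusion.

## 5. Computational Complexity

Table 1 gives the classification. In rows 3–7, $A$ omits $\mathsf{ind}$ and contains at most one of the *orders* $<$ and $>$. In those rows the set
$$O=A\cap\{\mathsf{con},\mathsf{sub},\mathsf{neg}\}$$
is non-empty.

| Row | Attack set $A$ | Number | One-way $S$ | Two-way $S$ |
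|---|---|---|---|---|
| 1 | $A\subseteq\{<,>\}$ or $A\supseteq\{<,>\}$ | 18 | P | P |
| 2 | $\mathsf{ind}\in A$, not in row 1 | 24 | P | NP-complete |
| 3 | no order, not both $\mathsf{con}$ and $\mathsf{sub}$ | 5 | P | NEXP-complete |
| 4 | one order, $\mathsf{con}$ but not $\mathsf{sub}$ | 4 | P | NEXP-complete |
| 5 | one order, $\mathsf{sub}$ but not $\mathsf{con}$ | 4 | PSPACE-complete | NEXP-complete |
| 6 | one order, $O=\{\mathsf{neg}\}$ | 2 | NEXP-complete | NEXP-complete |
| 7 | both $\mathsf{con}$ and $\mathsf{sub}$ | 6 | NEXP-complete | NEXP-complete |

*Table 1. The complexity of $\mathrm{Exist}(A,S)$.*

### 5.1 Upper bounds

**Proposition 1 (General bound).** *For every reading, $\mathrm{Exist}(A,S)$ is in NEXP. For fixed $k$, existence of a $k$-valuation is in NP.*

**Proof.** By Lemma 1 it suffices to find a valuation. Guess a permitted relation for each edge in each relevant context. Together with (V1) and (V2), this gives a system of required and forbidden inclusions. Check that it has no bad chain. □

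**Proposition 2 (Rows 1 and 2).** *These readings are 1-local. The problem is in NP, and it is in P if $A$ is in row 1 or $S$ is one-way.*

**Proposition 3 (Row 3).** *With one-way $S$, these readings are 2-local and the problem is in P.*

**Proposition 4 (Row 4).** *With one-way $S$, these readings are 1-local and the problem is in P.*

**Proposition 5 (Row 5).** *With one-way $S$, the problem is in PSPACE.*

### 5.2 Lower bounds

All lower bounds beyond NP come from one problem.

**Definition 6 (Rule systems).** A *rule system* has a set $\Theta$ of themes, linearly ordered variables, and rules "$P\Rightarrow Q$ on $U$". Here $U\subseteq\Theta$ is a context, and $P,Q$ are sets of variables, called *premises* and *conclusions*. Every premise precedes every conclusion. The *shape* $(|P|,|Q|)$ is one of
$$(0,1),\quad(1,0),\quad(1,1),\quad(2,1),\quad(1,2),$$
and rules of the last shape have $U=\Theta$.

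A *solution* gives each variable $v$ a non-decreasing function $f_v$ from contexts to $\{0,1\}$. For each rule and each context $T\subseteq U$, some premise must be $0$ or some conclusion must be $1$. We say that such a variable *satisfies the rule at $T$*. ♠

**Lemma 3 (Hardness of rule systems).** *Solvability is NEXP-hard. It is PSPACE-hard for systems with no rule of shape $(1,2)$ and exactly one of shape $(1,0)$.*

Suppose $x$ and $y$ have values satisfying (V1). We say that $x$ *escapes* $y$ on $U$ if
$$x(U)\wedge\bigwedge_{t\in U}\neg y(t)\ne0 .$$

**Lemma 4 (Arrows and bars).** *In rows 3–7, for ordinary statements $x,y$ and a context $U$, there are two gadgets, each with a bounded number of edges on $U$ and of fresh statements.*

1. *The arrow $x\to y$ forces $x(T)\le y(T)$ for all $T\subseteq U$. It can be satisfied whenever these inclusions are strict and, if $S$ is two-way, $y$ escapes $x$ on $U$.*
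2. *The bar $x\not\to y$ forces $x(T)\not\le y(T')$ for all $T,T'\subseteq U$. It can be satisfied whenever $x$ escapes $y$ on $U$.*

*Here "can be satisfied" means that values for $x,y$ in an atomless algebra, satisfying (V1), extend to the fresh statements.*

**Proposition 6 (Two-way support).** *With two-way $S$, the problem is NP-hard in row 2 and NEXP-hard in rows 3–7.*

**Proposition 7 (One-way support).** *With one-way $S$, the problem is PSPACE-hard in row 5 and NEXP-hard in rows 6 and 7.*

**Theorem 1 (Classification).** *For every reading, $\mathrm{Exist}(A,S)$ has the complexity shown in Table 1. It is in P for 291 readings, NP-complete for 48, PSPACE-complete for 20 and NEXP-complete for 82.*

**Proof.** The rows partition the 63 attack sets. Apply Propositions 1–7. □

**Remark 2.** The four readings proposed by Arisaka et al. are all polynomial. Core, with or without their constraint **nwci**, is in row 1. Their constraint **das** sets $S=\{=\}$ and gives row 2, or row 3 together with **nwci**. Remark 1 combines the attack set $\{\mathsf{con},\mathsf{neg}\}$ of the last reading with the support set of Core. That combination is NEXP-complete, and its hardness proof uses no pointers of either kind. ♣

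### 5.3 A prescribed algebra

As in Arisaka et al., we present a finite algebra by a list of $m$ free generators, so that it has $2^m$ atoms.

**Theorem 2 (Generating an interpretation).** *Given a graph and such an algebra $\mathcal D$, it is NEXP-complete to decide whether some interpretation in $\mathcal D$ satisfies Core.*

Every graph in the reduction has a Core model over a larger algebra. The difficulty lies entirely in deciding whether the given algebra is fine enough.

## 6. Consequences for Explainability

**Theorem 3 (Two themes or unboundedly many).** *The 339 readings marked P or NP-complete in Table 1 are 2-local. None of the other 102 is $k$-local for any $k$.*

An *explanation system* for a reading is a polynomial-time decidable relation between graphs and strings of polynomial length, under which exactly the inherent fallacies have a string. Any exact list of graphic constraints that can be checked in polynomial time yields one.

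**Corollary 1 (Explanations).** *The P readings have explanation systems. The NP-complete readings have them iff NP = coNP, and the PSPACE-complete readings iff NP = PSPACE. The NEXP-complete readings have none.*

**Proof.** An explanation system exists iff $\mathrm{Exist}(A,S)\in\mathrm{coNP}$, which gives the first three claims. In the last case it would give $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXPTIME}\subseteq\mathrm{NEXP}$. These classes would then be closed under complement and equal to NP, contradicting NP $\neq$ NEXP. □

## 7. Conclusions

Whether inherent fallacies can be recognised and explained efficiently depends on the reading of attack and support. Table 1 settles the complexity for every pairwise reading that refines Core. With a bounded number of themes every case is in NP, so the higher complexities come from combining themes.

### 7.1 Future research directions

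We have not imposed the optional constraints **E** and **F** of Arisaka et al., and their effect on the table remains to be determined. Two other directions are graphs with several kinds of attack, and constraints on more than two statements.

## Appendix: proofs

### Proof of Lemma 1

Take a model. If an edge at $s$ has theme $u$, then $\mathcal I(\{u\},s)\ne\emptyset$, so $u\in\rho(s)$ by **pr** and **vi**. If $s=t.a$, then **pr** also gives $\mathcal I(\{u\},a)\neq\emptyset$, and hence $u\in\Pi(a)$. So the graph is in range.

If $s$ is not a summary pointer, let $s(T)$ be its effective aspect, which exists by **manss**. Then **manss** gives (V1) and **pr** gives (V2). Ordinary values are contingent by **ss**. For $p=t.a$ and $u\in T$ we have $0<a(T)\le p(T)\le p(u)<1$. For a summary pointer, use its effective aspect when $T$ lies within the themes of an incident edge, and any contingent element otherwise. (V3) holds because the model obeys the reading.

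Conversely, take a valuation. Let $\mathcal I(T,\omega)$ be all of $\mathcal D$, and put
$$\mathcal I(T,s)=\{d: d\ge s(T\cap\Theta_s)\},$$
or $\emptyset$ if $T\cap\Theta_s=\emptyset$. Since the graph is in range, everything is immediate except **pr** for $p=t.a$. For this, let $T'=T\cap\Theta_p$ be non-empty, and let $T''=T\cap\rho(p)\cap\Theta_a$. Then $T'\subseteq T''$, so $a(T'')\le a(T')\le p(T')$, as required. □

### Proof of Proposition 2

In a 1-valuation, the values for a theme $t$ form a finite poset $P_t$. In row 1, replace it by a linear extension. All constraints for $t$ still hold in $P_t$ when incomparability is read as $\mathsf{ind}$.

Conversely, suppose that each theme has such a poset. For each context $T$, take a copy of $P_t$ for some $t\in T$. Stack these copies one above another, with proper supersets lower. Apply Lemma 2 to the inclusions of the resulting poset. No chain changes sign, so incomparable elements are related by $\mathsf{ind}$. This gives a valuation.

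Guessing the posets gives membership in NP. In the cases claimed to be polynomial, each constraint on $P_t$ is a conjunction of conditions $x\le y$, $x\ne y$ and, in row 2 only, $x\not\le y$. Form the least preorder containing the required inclusions, and test the other conditions in its quotient. If the test fails, no suitable poset exists. Otherwise take the quotient, or in row 1 a linear extension of it. □

### Proof of Proposition 3

Each edge now says that certain inclusions are required and others forbidden. It therefore suffices to turn any bad chain into one whose contexts have at most two themes.

A bad chain begins and ends in the same context, and it changes context only by (V1). List its contexts cyclically, identifying the two ends and merging consecutive repetitions. If only one remains, replace it by a singleton subset.

Otherwise, neighbouring contexts in the cycle are strictly comparable. Choose a theme from each local minimum. Replace each entry by the set of themes chosen at the local minima that it reaches by descending along the cycle. It reaches at least one, and at most one in each direction. So the new context is a non-empty subset of the old one and has at most two themes.

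Inclusions between neighbours are preserved, so the (V1) steps remain valid or become trivial. All other required inclusions, and all forbidden ones, persist in smaller contexts. The new chain is therefore bad. □

### Proof of Proposition 4

We combine themes by a product, as in the disjoint combination lemma of Arisaka et al. Given a 1-valuation, represent the values for $t$ as subsets of a finite set $W_t$. Put
$$s(T)=\Big\{w\in\prod_t W_t:\ w_t\in s(t)\text{ for all }t\in T\Big\}.$$
These values are contingent and satisfy (V1). The construction preserves $=$, $\le$ and $<$, so (V2) and the supports hold.

Consider an attack $(x,y)$. If $x(t)<y(t)$ for all $t\in T$, then $x(T)<y(T)$. Otherwise $x(t)$ and $y(t)$ are disjoint for some $t\in T$, and then so are $x(T)$ and $y(T)$. The latter cover only if the former do, in which case $\mathsf{neg}\in A$. This proves 1-locality.

For one theme, take the least preorder $\preceq$ that contains the inclusions required by supports and (V2) and is closed under this rule: if the ends of an attack $(x,y)$ have a common lower bound, then $x\preceq y$. Every 1-valuation respects $\preceq$, since lower bounds are non-zero. It is therefore necessary that $y\not\preceq x$ for every attack $(x,y)$ and every strict support $x<y$.

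This polynomial test is also sufficient. Interpret each statement by its down-set, in a universe with one extra point. Every attack then has relation $<$ or $\mathsf{con}$. □

### Proof of Proposition 5

Take all the unknowns $s(T)$ as nodes. Let $\preceq$ be the least preorder that contains the inclusions required by (V1), (V2) and supports, and is closed under the following rule. If $(x,y)$ is an attack on $U$, $T\subseteq U$, and $x(T),y(T)$ have a common upper bound, then $x(T)\preceq y(T)$. We then say that the attack *fires at $T$*.

Every valuation respects $\preceq$, since a contingent upper bound excludes covering. So it is necessary that $y(T)\not\preceq x(T)$ for every attack and every strict support, in each of its contexts. This is also sufficient. Interpret each node by the complement of its up-set, in a universe with one extra point. Attacks that fire have relation $<$, and the others have relation $\mathsf{sub}$.

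It remains to bound the space. No generating step of $\preceq$ enlarges the context. A simple path of such steps therefore has length at most the number of statements times the number of themes. Moreover, the set $E_T$ of attacks firing at $T$ is determined by the sets $E_{T'}$ with $T'\subsetneq T$.

Compute $E_T$ in polynomially many rounds. Each round tries all pairs of paths within the length bound, recomputing $E_{T'}$ recursively when needed. Each call uses polynomial space, and the depth is at most the number of themes. Finally, test the contexts one at a time. □

### Proof of Lemma 3

Rules are on $\Theta$ unless stated otherwise. Let the atom $[t]$ be true at $T$ iff $t\in T$. Let $\alpha$ be a formula built with $\wedge$ and $\vee$ from atoms and variables. Give each occurrence of a subformula a fresh variable $v$, and write $v',v''$ for the variables of its children. We use one of two sets of rules, the second only when $\alpha$ contains no variables.

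| Subformula | Rules for $\alpha^\uparrow$ | Rules for $\alpha^\downarrow$ |
|---|---|---|
| $[t]$ | $\emptyset\Rightarrow v$ on $\{t\}$ | $v\Rightarrow\emptyset$ on $\Theta\setminus\{t\}$ |
| variable $y$ | $y\Rightarrow v$ | |
| $\wedge$ | $\{v',v''\}\Rightarrow v$ | $v\Rightarrow v'$ and $v\Rightarrow v''$ |
| $\vee$ | $v'\Rightarrow v$ and $v''\Rightarrow v$ | $v\Rightarrow\{v',v''\}$ |

Here $\alpha^\uparrow$ and $\alpha^\downarrow$ denote the root variables. By induction, every solution has $f_{\alpha^\uparrow}\ge\alpha$ and $f_{\alpha^\downarrow}\le\alpha$. Giving each fresh variable the value of its subformula satisfies these rules.

**NEXP-hardness.** Take an instance of problem 2 in Section 3.1. By adding an unused variable, we may assume that each $X_i$ is non-empty. Let $\Theta$ consist of the literals $x_j,\bar x_j$, and regard assignments as sets of literals. Put
$$\mathit{Full}_i=\bigwedge_{x\in X_i}([x]\vee[\bar x]),\qquad \mathit{Clash}=\bigvee_j([x_j]\wedge[\bar x_j]).$$
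Let $\mathit{Bad}$ be the DNF $\neg\varphi$, with each $x$-literal replaced by its atom and with $y_i,\bar y_i$ treated as separate variables. Add the rules
$$\mathit{Full}_i^\uparrow\Rightarrow\{y_i,\bar y_i\},\qquad \mathit{Bad}^\uparrow\Rightarrow\mathit{Clash}^\downarrow .$$
The dependence of conclusions on premises is acyclic, so the variables can be ordered as required.

Suppose suitable functions $Y_i$ exist. Let $f_{y_i}(T)=1$ iff $T$ contains an assignment $\beta$ to $X_i$ with $Y_i(\beta)=1$. Define $f_{\bar y_i}$ likewise with $Y_i(\beta)=0$. The rules for $\mathit{Full}_i$ hold. A context without a clash extends to a full assignment, under which $\varphi$ is true. So $\mathit{Bad}$ is false in that context.

Conversely, take a solution and put $Y_i(\beta)=f_{y_i}(\beta)$. If this is $0$, then $f_{\bar y_i}(\beta)=1$. By monotonicity, at a full assignment the atom or variable of every true literal is $1$. There $\mathit{Clash}$ is false, so $\mathit{Bad}$ is false and $\varphi$ is true.

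**PSPACE-hardness.** Take a quantified formula $Q_1x_1\cdots Q_nx_n\,\varphi$ with $\varphi$ in negation normal form, and use the same themes. Let $F_n$ be $\varphi$ with literals replaced by atoms. Put
$$F_{i-1}(T)=F_i(T\setminus\{x_i\})\circ_i F_i(T\setminus\{\bar x_i\}),$$
where $\circ_i$ is $\wedge$ for $\forall$ and $\vee$ for $\exists$. Each $F_i$ is monotone and vanishes at $\emptyset$. The value $F_0(\Theta)$ is the truth value of the quantified formula.

Let $v_n=F_n^\uparrow$. Add $v_i\Rightarrow a_i$ on $\Theta\setminus\{x_i\}$ and $v_i\Rightarrow b_i$ on $\Theta\setminus\{\bar x_i\}$, and let $v_{i-1}=(a_i\circ_i b_i)^\uparrow$. The least solution has $f_{v_i}=F_i$. After adding $v_0\Rightarrow\emptyset$, the system is solvable iff the formula is false. □

### Conventions for the reductions

Every statement is typed with all themes. These include spare themes that occur on no edge and supply as many distinct pointers as we need. All graphs are therefore in range. Statements are ordinary unless stated otherwise.

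Except in Theorem 2, we build valuations in an atomless Boolean algebra. Every finite algebra embeds in it, and its order is dense. Below any finitely many non-zero elements, one can choose pairwise disjoint, strictly smaller, non-zero elements.

An *opposition* is a pair of attacks in opposite directions. In rows 3–7 it says exactly that the relation lies in $O$.

### Proof of Lemma 4

**Arrows for one-way $S$.** If $S\ne\{=\}$, use one suitably directed support. If $S=\{=\}$, let a fresh pointer to $x$ support $y$. The pointer takes the values of $y$.

**Arrows for two-way $S$.** Put a support between $x$ and $y$. It remains to exclude $y(T)\le x(T)$. When $y$ escapes $x$, let $c$ be a non-zero element strictly below $y(U)\wedge\bigwedge_{t\in U}\neg x(t)$. The values given below are the same in all contexts.

- If $\mathsf{sub}\in O$, oppose $y$ to a fresh pointer $p$ to $x$. Then $y(T)\le x(T)$ would make $y$ and $p$ comparable. The value $p=\neg c$ satisfies the gadget.
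- If $\mathsf{con}\in O$ and $\mathsf{sub}\notin O$, let a fresh $z$ support $y$ and be opposed to $x$. Then $y(T)\le x(T)$ would make the comparable values of $y$ and $z$ disjoint. Take $z=c$.
- If $O=\{\mathsf{neg}\}$, do the same, but oppose $z$ to a fresh pointer $p$ to $x$. Take $z=c$ and $p=\neg c$.

**Bars.** Take fresh opposed statements $z,z'$ and arrows $z\to x$ and $y\to z'$. If $\mathsf{con}\in O$, add arrows from $z$ and $z'$ to a fresh $w$.

Suppose $x(T)\le y(T')$. Then $z(U)\le z'(T')$. If $\mathsf{con}\in O$, then $w$ excludes covering, so $z(T')$ and $z'(T')$ are disjoint. Both lie above $z(U)\neq0$, a contradiction. If $\mathsf{con}\notin O$, then $1=z(U)\vee z'(U)\le z'(T')$, again a contradiction.

Now let $x$ escape $y$. Put $Y=\bigvee_{t\in U}y(t)$, and split $x(U)\wedge\neg Y$ into three non-zero parts $c_1,c_2,c_3$. Use the following values in all contexts.

- If $\mathsf{con}\in O$, take $z=c_1$, $z'=Y\vee c_2$ and $w=Y\vee c_1\vee c_2$.
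- Otherwise, if $\mathsf{neg}\in O$, take $z=c_1$ and $z'=\neg c_1$.
- Otherwise $O=\{\mathsf{sub}\}$. Take $z=c_1\vee c_2$ and $z'=\neg c_1$.

In each case the opposition holds. The head of each arrow lies strictly above its tail and escapes it. □

### Proof of Proposition 6

**Row 2.** We reduce from problem 3 in Section 3.1, using one theme. Put a support on each required pair and an opposition on each forbidden pair. A suitable partial order gives a valuation by Lemma 2. Conversely, order the statements by their values, breaking ties by a fixed enumeration.

**Rows 3–7.** Take a rule system. List the variables of each rule in decreasing order, so that conclusions come first. For each occurrence $o$ of a variable in a rule, create statements $\ell_o,r_o$ joined by a support on $\Theta$. Then add the following.

1. For consecutive occurrences $o,o'$ in a rule, an arrow $r_o\to\ell_{o'}$ on $\Theta$.
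2. For a rule on $U$ with first occurrence $o$ and last occurrence $o'$, a bar $\ell_o\not\to r_{o'}$ on $U$.
3. For a premise occurrence $o$ and a conclusion occurrence $o'$ of the same variable, an arrow $\ell_o\to r_{o'}$ and a bar $r_o\not\to\ell_{o'}$, both on $\Theta$.

*From a valuation to a solution.* Call $o$ *reversed at $T$* if $r_o(T)<\ell_o(T)$. Let $f_v(T)=1$ iff some conclusion occurrence of $v$ is reversed at some $T'\subseteq T$. This function is non-decreasing.

Consider a rule on $U$ and a context $T\subseteq U$. By items 1 and 2, one of its occurrences $o$, say of $v$, is reversed at $T$. If $o$ is a conclusion, then $f_v(T)=1$. If $o$ is a premise, then $f_v(T)=0$. Indeed, a conclusion occurrence $o'$ of $v$ reversed at $T'\subseteq T$ would give
$$r_o(T)<\ell_o(T)\le\ell_o(T')\le r_{o'}(T')<\ell_{o'}(T'),$$
contrary to the bar in item 3. So the rule holds.

*From a solution to a valuation.* For an occurrence $o$ of $v$, require $r_o(T)\le\ell_o(T)$ if $o$ is a conclusion with $f_v(T)=1$ or a premise with $f_v(T)=0$. Otherwise require $\ell_o(T)\le r_o(T)$. Add the inclusions of (V1) and of the arrows. No chain changes sign, so Lemma 2 gives values. For these values, $x$ escapes $y$ on $U$ iff no chain leads from $x(U)$ to any $y(t)$ with $t\in U$.

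Along a chain, neither the context nor the variable increases. Among occurrences of one variable, a chain can only pass from a premise to a conclusion. Thus it never returns to an occurrence that it has left. It follows that the supports and arrows are strict, and that the head of each arrow escapes its tail. It remains to check the bars.

A chain against a bar in item 3 stays within the occurrences of one variable $v$. It must use $r_o\le\ell_o$ in some context $T$, and later $r_{o'}\le\ell_{o'}$ in some $T'\subseteq T$. Then $f_v(T)=0$ and $f_v(T')=1$, which is impossible.

Now consider a chain against a bar in item 2. Only the arrows in item 1 leave a conclusion occurrence or enter a premise occurrence. So the chain passes from $\ell_o$ to $r_o$ for every occurrence $o$ of the rule, in order. Choose a context $T\subseteq U$ on the chain after the passages for conclusions and before those for premises. By monotonicity, all conclusions are $0$ at $T$ and all premises are $1$. This contradicts the rule.

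Lemma 4 now completes the valuation. □

### Proof of Proposition 7

**Row 5.** Take a rule system of the PSPACE-hard form. In every rule of shape $(1,1)$ or $(2,1)$, replace each premise $a$ by a fresh variable $a'$, placed just after $a$ in the order. Add the *copy rule* $a\Rightarrow a'$ on $\Theta$. Solvability is unchanged.

For each variable $v$, create an attack $(p_v,q_v)$ on $\Theta$. For a rule on $U$ with conclusion $c$ and premises $a_1>\dots>a_k$, create a fresh $w$ and these arrows on $U$:
$$p_c\to w,\qquad q_c\to p_{a_1},\qquad q_{a_i}\to p_{a_{i+1}}\ (i<k),\qquad q_{a_k}\to w .$$
If $k=0$, the arrows are $p_c\to w$ and $q_c\to w$. For the rule $v\Rightarrow\emptyset$ on $U$, add the reverse attack between $p_v$ and $q_v$ on $U$.

Given a valuation, let $f_v(T)=1$ if $p_v(T)<q_v(T)$, and $f_v(T)=0$ if these values cover. Covering passes to smaller contexts, so $f_v$ is non-decreasing. If all premises of a rule with conclusion $c$ are $1$, then $w$ bounds both $p_c$ and $q_c$, so $c$ is $1$. The reverse attack enforces the remaining rule.

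Given a solution, order the nodes by (V1), by the arrows, and by $p_v(T)\le q_v(T)$ whenever $f_v(T)=1$. This is acyclic, since arrows lead to earlier variables or to some $w$. Interpret nodes by complements of up-sets, as in Proposition 5. We need only show that $p_c(T)$ and $q_c(T)$ have no common upper bound when $f_c(T)=0$.

In that case, the nodes above $p_c(T)$ belong to $p_c$ or to the statement $w$ of a rule with conclusion $c$. No chain from $q_c(T)$ reaches $p_c$. Suppose one reaches such a $w$, for a rule on $U$. Then $T\cap U\ne\emptyset$.

Trace the chain backwards. A statement $q_a$ can be entered only from $p_a$, in a context where $a$ is $1$. Unless the rule is a copy rule, each $p_{a_i}$ can be entered only by the rule's own arrow, hence in a context within $U$. For a copy rule, $k=1$ and $U=\Theta$. In either case every premise is $1$ at $T\cap U$. Hence $f_c(T\cap U)=1$, a contradiction.

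**Row 6.** An attack $(p,q)$ now says that $p<q$ or $p=\neg q$. Call a fresh summary pointer a *helper*. Its values in different contexts are unrelated. An opposition with a helper provides the negation of any statement.

With a helper $h$, the attacks $(x,h)$, $(h,y)$ and $(x,y)$ express exactly $x<y$. Indeed, unless the first two both have relation $<$, the relation of $x$ to $y$ is $\mathsf{con}$, $\mathsf{sub}$ or $=$, all of which are excluded. Conversely, if $x<y$, choose $h$ strictly between them. We can therefore impose strict inclusions between statements and their negations.

For each variable $v$ of a rule system, take ordinary statements $a_v,b_v$. Oppose each to a helper on $\Theta$, so that it has values in all contexts. For a rule on $U$ with variables $v_1,\dots,v_k$, impose the following on $U$. All new statements are helpers.

1. Attacks $(p_i,q_i)$ and $(p'_i,q'_i)$ for each $i$.
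2. $a_{v_i}<p_i$ and $q_i<\neg b_{v_i}$, if $v_i$ is a conclusion.
3. $z_i<a_{v_i}$, $z_i<p_i$ and $q_i<b_{v_i}$, if $v_i$ is a premise.
4. $q_i<\neg q'_i$, $p_i<w_i$ and $p'_i<w_i$ for each $i$.
5. $z<p'_1$, $z<\neg q'_k$, and $q'_i<p'_{i+1}$ for $i<k$.

Given a valuation, let $f_v(T)=1$ iff $a_v(T)$ and $b_v(T)$ are disjoint. This is non-decreasing by (V1). Fix $T\subseteq U$. If every $p'_i<q'_i$, then item 5 gives $z\le\neg z$. So $p'_i=\neg q'_i$ for some $i$. If also $p_i=\neg q_i$, item 4 gives $w_i=1$. Hence $p_i<q_i$, and item 2 or 3 shows that $v_i$ satisfies the rule.

Given a solution, split $1$ into four non-zero parts $d_1,\dots,d_4$. Put $a_v=d_1\vee d_2$. Put $b_v(T)=d_3$ if $f_v(T)=1$, and $b_v(T)=d_2\vee d_3$ otherwise. Fix a rule, a context $T\subseteq U$, and a variable $v_j$ that satisfies the rule at $T$.

If $v_j$ is a conclusion, choose $a_{v_j}<p_j<q_j<\neg b_{v_j}$. If it is a premise, choose $0<z_j<p_j<q_j<a_{v_j}\wedge b_{v_j}$. Next choose pairwise disjoint non-zero elements as follows:

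- $r<\neg q_j$;
- $q_i<\neg a_{v_i}\wedge\neg b_{v_i}$, for each conclusion $v_i$ with $i\ne j$;
- $q_i<b_{v_i}$ and $z_i<a_{v_i}$, for each premise $v_i$ with $i\ne j$.

Put $p_i=\neg q_i$ for $i\neq j$. Split $r$ into two non-zero parts. In one, choose $0<z<p'_1<q'_1<\dots<q'_{j-1}$, or just $z$ if $j=1$. In the other, choose $0<q'_j<p'_{j+1}<\dots<q'_k$. Put $p'_j=\neg q'_j$.

Now $p'_i<p_i$ for $i\ne j$, and $p_j<p'_j$, so suitable $w_i$ exist. All five conditions hold.

**Row 7.** Take a rule system. Add a first variable $v_0$ with the rule $\emptyset\Rightarrow v_0$ on $\Theta$, and make it a second premise in every rule of shape $(1,1)$. Build an undirected graph $H$ with edges labelled by variables. Each rule gets its own path:

- a rule with one variable gets one edge with that label;
- $\{a,b\}\Rightarrow c$ gets three edges labelled $a,c,b$;
- $a\Rightarrow\{b,c\}$ gets three edges labelled $b,a,c$.

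Each variable $v$ also gets a *hub*. For every path edge labelled $v$, join one of its ends to this hub by a further edge labelled $v$. A rule's path together with its hub edges is a tree, because the rule's variables are distinct.

The vertices of $H$ are statements, and its edges are oppositions on $\Theta$. Whenever two edges with the same label share a vertex, put bars on $\Theta$ in both directions between their other ends. For a rule on $U$ of shape $(1,0)$ or $(2,1)$, add arrows on $U$ from a fresh $z$ to both ends of its path. For the other two shapes, add arrows on $U$ from both ends to a fresh $w$.

*From a valuation to a solution.* In each context, the ends of every edge of $H$ are disjoint or cover. If one edge is disjoint and an adjacent edge covers, their other ends are comparable. The edges labelled $v$ are connected, and there are at least two of them. So the bars force them to be all $\mathsf{con}$ or all $\mathsf{sub}$. Put $f_v(T)=1$ in the first case. This is non-decreasing by (V1).

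A violated rule of shape $(1,0)$ or $(2,1)$ would make the ends of its path disjoint, which $z$ prevents. A violated rule of another shape would make them cover, which $w$ prevents.

*From a solution to a valuation.* For an edge $xy$ labelled $v$, require $x(T)\le\neg y(T)$ if $f_v(T)=1$, and $\neg x(T)\le y(T)$ otherwise. Add (V1).

A chain traces a walk in $H$, using edges alternately with value $1$ and value $0$. Contexts grow along negated literals and shrink along unnegated ones. So, of two consecutive edges, the one used with value $1$ is used in a subset of the other's context. By monotonicity their labels differ. The walk therefore neither backtracks nor passes through a hub. It is a simple path in the tree of one rule.

In particular, no non-trivial walk of this kind is closed, and none joins the ends of a bar. Lemma 2 thus applies and gives the escape conditions for all bars. The only such walk between the ends of an edge is the edge itself. By monotonicity, its relation is $\mathsf{con}$ where its label is $1$, and $\mathsf{sub}$ elsewhere.

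Finally, let $x,y$ be the ends of the path of a rule on $U$. The only such walk between them is that path.

For shapes $(1,0)$ and $(2,1)$, suppose $x(U)\leadsto\neg y(U)$. With one edge, the premise is $1$ at a subset of $U$. With three edges, used in contexts $T_1,T_2,T_3$, we have $T_1\cup T_3\subseteq U\cap T_2$, and the rule fails at $T_1\cup T_3$. Both are impossible. So $z$ can take a constant non-zero value strictly below $x(U)\wedge y(U)$.

For shapes $(0,1)$ and $(1,2)$, suppose $\neg x(T)\leadsto y(T)$ for some $T\subseteq U$. With one edge, the conclusion is $0$ at $T$. With three edges, the rule fails in the context of the middle edge, since $U=\Theta$. So $x(T)\vee y(T)\ne1$. Put $w(T)=x(T)\vee y(T)\vee g$, where $g$ properly splits every atom of the finite algebra from Lemma 2. These values are contingent, satisfy (V1), and lie strictly above both ends.

Lemma 4 completes the valuation. □

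### Proof of Theorem 2

**Membership.** Core is preserved if each non-empty $\mathcal I(T,s)$ is replaced by the up-set of its meet, and each $\mathcal I(T,\omega)$ by the whole algebra. Such an interpretation can be guessed and checked in exponential time.

**Hardness.** In our graphs every theme types every statement. By **ss**, Core then implies the widest reading, in which attacks require distinct values and supports require comparable values. So Lemma 1 applies.

Take a rule system with variables $v_1<\dots<v_n$. Let $m$ be least with $k=2^m-1\ge 2n$, and let $\mathcal D$ have $m$ generators. Join statements $c_1,\dots,c_k$ pairwise by edges on $\Theta$ that are both attacks and supports. In every context their values form a chain whose members contain $1,2,\dots,k$ atoms. The total is the same in all contexts, so (V1) makes each value independent of the context.

A contingent element comparable with all the $c_i$ equals one of them. We can therefore restrict a statement, on any context $U$, to a *list* of the $c_i$. Let it support every $c_i$ on $U$ and also attack those outside the list. For each $i<k$, add a pointer to $c_{i+1}$ with list $\{c_i\}$ on $\Theta$. By (V2), this forces $c_1>\dots>c_k$.

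We now use the standard encoding of clauses by list colouring. Give $v_j$ a statement $x_j$ with list $\{c_{2j-1},c_{2j}\}$ on $\Theta$, where $c_{2j}$ means $1$. Then (V1) says exactly that $f_{v_j}$ is non-decreasing. For a rule $P\Rightarrow Q$ on $U$, create a statement $z$ with list
$$\{c_{2j}:v_j\in P\}\cup\{c_{2j-1}:v_j\in Q\}$$
on $U$. Let $z$ attack, on $U$, each $x_j$ with $v_j\in P\cup Q$. In any valuation, the value of $z$ identifies a variable that satisfies the rule.

Conversely, take a solution. At $T$, let $z$ select the first premise that is $0$. If there is none, let it select the last conclusion that is $1$. Premises precede conclusions, so the selected index never decreases as $T$ grows. Hence $z$ satisfies (V1), and we obtain a valuation.

Over a larger algebra, the graph always has a valuation. Give all statements distinct constant values in one chain, with the pointers on top. □

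### Proof of Theorem 3

The first claim follows from Propositions 2–4. A $k$-local reading has its problem in NP by Proposition 1. Since NP $\neq$ NEXP, no NEXP-complete reading is $k$-local.

For row 5 with one-way $S$, let $\Theta$ have $k+1$ themes. Take the rule system that defines $v=(\bigwedge_{t\in\Theta}[t])^\uparrow$, together with $v\Rightarrow\emptyset$. It has no solution, so its graph from Proposition 7 has no valuation.

Without the last rule, the least solution has $f_v(T)=0$ for every $T\ne\Theta$. In the valuation built from it, $p_v$ and $q_v$ are related by $\mathsf{sub}$ in all those contexts. The omitted reverse attack therefore holds there, and we have a $k$-valuation of the whole graph. □

## References

- R. Arisaka, R. Nakai, Y. Kawamoto and T. Ito (2022). Theme aspect argumentation model for handling fallacies. arXiv:2205.15141.
- B. Aspvall, M. Plass and R. Tarjan (1979). A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* 8.
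- M. Bodirsky and B. Bodor (2021). A complexity dichotomy in spatial reasoning via Ramsey theory. arXiv:2008.10261; announced at LICS 2021.
- M. Bodirsky and M. Hils (2012). Tractable set constraints. *Journal of Artificial Intelligence Research* 45.
- N. Creignou, U. Egly and J. Schmidt (2014). Complexity classifications for logic-based argumentation. *ACM Transactions on Computational Logic* 15.
- M. Golumbic, H. Kaplan and R. Shamir (1995). Graph sandwich problems. *Journal of Algorithms* 19.
- N. Gorogiannis and A. Hunter (2011). Instantiating abstract argumentation with classical logic arguments: postulates and properties. *Artificial Intelligence* 175.
- A. Hunter (2023). Some options for instantiation of bipolar argument graphs with deductive arguments. arXiv:2308.04372.
- P. Jonsson and T. Drakengren (1997). A complete classification of tractability in RCC-5. *Journal of Artificial Intelligence Research* 6.
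- B. MacCartney and C. Manning (2009). An extended model of natural logic. *Proceedings of IWCS-8*.
- G. Peterson, J. Reif and S. Azhar (2001). Lower bounds for multiplayer noncooperative games of incomplete information. *Computers and Mathematics with Applications* 41.
- J. Renz and B. Nebel (1999). On the complexity of qualitative spatial reasoning: a maximal tractable fragment of the Region Connection Calculus. *Artificial Intelligence* 108.
- A. Sadowski and J. Chudziak (2026). From contexts to values: context-dependent defeat in abstract argumentation. arXiv:2608.15536.
- J. Seiferas, M. Fischer and A. Meyer (1978). Separating nondeterministic time complexity classes. *Journal of the ACM* 25.
- L. Stockmeyer and A. Meyer (1973). Word problems requiring exponential time. *Proceedings of STOC 1973*.
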